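# Empirical Likelihood for Change Point Detection in Persistent Autoregressive Models: A Sharp Threshold for Spurious Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood test of Piyadi Gamage and Ning (2017) for a change in an AR($p$) model is calibrated by an extreme value distribution. We ask how persistent a stationary series may be before this calibration fails. Let $\rho$ be the autoregressive root that may approach one, let $m$ observations be trimmed at each end, and suppose that $m(1-\rho)\to c$. The limiting null distribution function is proved to be $F(c)^2\exp(-e^{-x})$, where $F$ is defined by two harmonic means of an Ornstein–Uhlenbeck path. With the recommended trimming, the test has its nominal size if and only if $\sqrt n(1-\rho)\to\infty$, and its size tends to one if $\sqrt n(1-\rho)\to0$. Discarding the splits at which the empirical likelihood does not exist is no remedy, because at other splits the weights condense near an extreme of the path. The probability of failure decays like $e^{-\sqrt{c/2}}$, whereas that of a convex hull violation decays like $e^{-c}$. For $c>0$, deleting one estimating equation removes the distortion.

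## 1 Introduction

Tests for a change at an unknown time are commonly built by maximizing a two-sample likelihood ratio over the possible locations. Their null limits are typically extreme value distributions; see Horváth (1993) and Csörgő and Horváth (1997). Davis, Huang and Yao (1995) obtained such a limit for autoregressions, and Ling (2007) treated more general time series.

Empirical likelihood (EL; Owen, 1990, 2001) gives nonparametric versions of these tests. Zou et al. (2007) considered independent data, while Baragona et al. (2013) and Akashi et al. (2018) considered time series. Piyadi Gamage and Ning (2017) proposed a test for the zero-mean AR($p$) model and stated an extreme value limit for fixed coefficients. Their estimating function contains the observation $X_t$ itself, which is not a martingale difference. They trim $2\lfloor\sqrt n\rfloor$ observations at each end and regard this choice as arbitrary. They then apply the test to monthly commodity prices, a kind of series that is usually very persistent.

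These features raise a question: how close to the unit circle can a root be before the test reports changes that are not there? We determine the threshold, the limit law across it, and the cause of the failure. The model is stationary and correctly specified throughout.

Several earlier results are related. Chuang and Chan (2002) studied EL based on the regression score for unstable autoregressions. Zhang and Shao (2016) showed that convex hull violations limit the coverage of blockwise EL, particularly under strong dependence. Nordman, Bunzel and Lahiri (2013) studied the EL of a Brownian path and noted that its multiplier may lie on the boundary of its domain. The analogous boundary case turns out to decide the size of the present test. Concentration of EL weights on extreme observations is known for *misspecified* equations and independent data (Schennach, 2007; Ghosh and Chaudhuri, 2019). Here it occurs for valid equations, and it affects the numerator and the denominator of the likelihood ratio alike. The main work is to show that the two effects do not cancel. As far as we know, neither the threshold nor the limit law has appeared before.

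Section 2 gives the model, and Section 3 defines the statistic and its limiting objects. The results are stated in Section 4 and illustrated in Section 5. Section 6 contains a discussion. All proofs are in the Appendix.

## 2 Changepoint Problem in a Persistent AR(p) Model

We work under the null hypothesis of no change. The observations $X_{1-p},\dots,X_n$ come from the stationary solution of
$$(1-\rho B)\psi(B)X_t=\epsilon_t,\qquad \rho=\rho_n\in[0,1).$$
Here $B$ is the backshift operator, and $\psi$ is a fixed real polynomial of degree at most $p-1$, with $\psi(0)=1$ and no zeros in the closed unit disc. We call $h=1/(1-\rho)$ the correlation length.

The $\epsilon_t$ are i.i.d. with mean zero, variance $\sigma^2$, a bounded density, and $Ee^{a|\epsilon_t|}<\infty$ for some $a>0$. This covers the normal, exponential and chi-square designs of Piyadi Gamage and Ning (2017). With $\mathbf X_{t-1}=(X_{t-1},\dots,X_{t-p})'$, their estimating function is
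$$g_t(b,s)=\big(X_t,\ \mathbf X_{t-1}'(X_t-b'\mathbf X_{t-1}),\ (X_t-b'\mathbf X_{t-1})^2-s\big)'.\tag{1}$$

## 3 Empirical Likelihood for the Persistent Model

For an interval $I$ of $N$ indices, let
$$\ell_I(b,s)=\inf\Big\{-2\sum_{t\in I}\log(Nw_t):\ w_t>0,\ \sum_{t\in I}w_t=1,\ \sum_{t\in I}w_tg_t(b,s)=0\Big\},$$
with $\inf\emptyset=\infty$. Define
$$Z_{H_0,k}=\inf_{b,s}\{\ell_{[1,k]}(b,s)+\ell_{(k,n]}(b,s)\},\qquad Z_{H_1,k}=\inf_{b,b^*,s}\{\ell_{[1,k]}(b,s)+\ell_{(k,n]}(b^*,s)\}.$$
Our results hold both when $s$ is fixed at $\sigma^2$ and when it ranges over $(0,\infty)$. Put $-2\log\Lambda_k=Z_{H_0,k}-Z_{H_1,k}$, with the value $\infty$ if $Z_{H_0,k}=\infty$. The trimmed statistic is
$$Z_n^*=\max_{m\le k\le n-m}(-2\log\Lambda_k),\qquad \log m/\log n\to\gamma\in(0,1).$$
Let $A(T)=(2\log T)^{1/2}$ and $D_p(T)=2\log T+\frac p2\log\log T-\log\Gamma(p/2)$, and let $T_n\sim2\log(n/m)$. This includes the trimming and normalization of Piyadi Gamage and Ning (2017).

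Let $U$ be the centred stationary Ornstein–Uhlenbeck process with covariance $e^{-|r-r'|}$. Write $a_u^-$ and $a_u^+$ for its minimum and maximum on $[0,u]$, and put
$$G_u^-=a_u^-+\Big(\frac1u\int_0^u\frac{dr}{U(r)-a_u^-}\Big)^{-1},\qquad G_u^+=a_u^+-\Big(\frac1u\int_0^u\frac{dr}{a_u^+-U(r)}\Big)^{-1}.$$
Both integrals are finite (Lemma 4), so $a_u^-<G_u^-<G_u^+<a_u^+$. We call $u$

- *regular* if $G_u^-<0<G_u^+$;
- *condensed* if $a_u^-<0<G_u^-$ or $G_u^+<0<a_u^+$;
- *infeasible* if $U$ has no zero in $[0,u]$.

To see the meaning of these cases, note that EL weights imposing mean zero on the path should have density $1/\{u(1+\lambda U(r))\}$. If $a_u^-<0<G_u^-$, this density has total mass below one even at the largest admissible multiplier, $\lambda=1/|a_u^-|$. The missing mass goes to the minimum of the path.

Finally, define
$$F(c)=P(\text{every }u\ge c\text{ is regular}),\qquad F(0)=0,\quad F(\infty)=1.$$

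## 4 Main Results

**Theorem 1.** *If $m(1-\rho_n)\to c\in[0,\infty]$, then for every real $x$,*
$$\lim_{n\to\infty}P\{A(T_n)(Z_n^*)^{1/2}\le x+D_p(T_n)\}=F(c)^2\exp(-e^{-x}).$$
*If $n(1-\rho_n)\to\infty$, the same limit holds when the splits with $Z_{H_0,k}=\infty$ are left out of the maximum.*

The factor $F(c)^2$ does not depend on $p$, on $\psi$ or on the innovation law. The next theorem identifies its source.

**Theorem 2.** *Suppose that $h=o(n)$ and $h\ge n^a$ for some $a>0$. Fix $u>0$ and let $k=\lfloor uh\rfloor$. Then*
$$\frac{\log(1-2\log\Lambda_k)}{\log h}\ \xrightarrow{d}\ \begin{cases}0&\text{if $u$ is regular},\\ 1/2&\text{if $u$ is condensed},\\ \infty&\text{if $u$ is infeasible}.\end{cases}$$

**Theorem 3.** *The function $F$ is continuous and nondecreasing on $[0,\infty]$, and*
$$F(c)\le\frac2\pi\arccos(e^{-c}),\qquad \log\{1-F(c)\}\sim-\sqrt{c/2}\quad(c\to\infty).$$

The test of nominal level $\alpha$ thus has limiting size $1-(1-\alpha)F(c)^2$, which takes every value in $[\alpha,1]$. By passing to subsequences, its size tends to $\alpha$ **if and only if** $m(1-\rho_n)\to\infty$. The arccosine bound accounts for convex hull violations alone, and its distance from one is of order $e^{-c}$. For large $c$, almost all of the excess size is therefore due to condensation.

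**Theorem 4.** *Delete the first coordinate of (1). If $m(1-\rho_n)\to c\in(0,\infty]$, the limit in Theorem 1 becomes $\exp(-e^{-x})$.*

## 5 Application

Theorems 1 and 3 give the following bounds for a test of nominal level $0.05$.

| $c=\lim m(1-\rho_n)$ | 0.25 | 0.5 | 1 | 2 | 3 |
|---|---|---|---|---|---|
| Limiting size is at least | 0.82 | 0.67 | 0.45 | 0.20 | 0.10 |

The soybean series of Piyadi Gamage and Ning (2017) has $n=587$, so $m=48$. For a series of this length, a root of $0.98$ corresponds to $c=0.96$ and a limiting size above $0.46$. This root is only an illustration; we have not reanalysed the data.

## 6 Discussion

For persistent series the trimming is not arbitrary: it must be long compared with the correlation length. The restriction comes from the equation $EX_t=0$, which holds whatever the autoregressive coefficients are. Theorem 4 suggests omitting it. Checking that the empirical likelihood exists is not enough, since a condensed split gives a finite statistic of size $h^{1/2+o(1)}$.

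We have no closed form for $F$. We have not treated data centred at the sample mean, or innovations that are discrete or heavy tailed.

## Appendix

By rescaling, take $\sigma=1$. Unless stated otherwise, $h\le n$. Put $L=\log n$. We write $Y\lesssim a$, or $Y=\tilde O(a)$, if there is a constant $C$ such that, with probability tending to one, $|Y|\le L^Ca$ for all indices under consideration. Similarly, $Y\gtrsim a$ means $Y\ge L^{-C}a$. An *end interval* is $I=[1,N]$ or $I=(n-N,n]$ with $N\ge m$. Its complement is $I'$, and a bar denotes an average over $I$.

Let $v_t=\psi(B)^{-1}\epsilon_t$, so that $X_t=\sum_{j\ge0}\rho^jv_{t-j}$. We can write $v_t=\epsilon_t/\psi(1)+\tilde v_{t-1}-\tilde v_t$, where $\tilde v_t$ is a fixed linear process with geometrically decaying coefficients. Put
$$\varsigma=(\operatorname{Var}X_t)^{-1/2},\quad x_t=\varsigma X_t,\quad \hat x_t=x_t-\varsigma\epsilon_t,\quad \mathbf v_t=(v_{t-1},\dots,v_{t-p+1})',\quad z_t=(x_{t-p},\mathbf v_t')'.$$
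Both $\hat x_t$ and $z_t$ are predictable, and $\varsigma\le1$. The spectral density of $v_t$ is bounded above and away from zero. Hence $\varsigma\asymp h^{-1/2}$, and the eigenvalues of $\Sigma=Ez_tz_t'$ are bounded above and away from zero.

Since $z_t$ is an invertible linear image of $\mathbf X_{t-1}$, we may reparametrize (1) as
$$g_t(\beta,s)=\big(x_t,\ z_t'(\epsilon_t-\beta'z_t),\ (\epsilon_t-\beta'z_t)^2-s\big)'.$$
The true parameter is $(0,1)$. Write $\zeta_t=\epsilon_t^2-1$, $\xi_t=(z_t'\epsilon_t,\zeta_t)'$, $\mu_3=E\epsilon_t^3$ and $\nu=E\zeta_t^2$. Since $\epsilon_t$ has a density, $\mu_3^2<\nu$. For weights $w$, write $w(y)=\sum w_ty_t$. The last $p+1$ constraints say that
$$\beta=w(zz')^{-1}w(z\epsilon),\qquad s=\mathsf s(w):=1+w(\zeta)-w(z\epsilon)'w(zz')^{-1}w(z\epsilon).\tag{A.1}$$

The moving average coefficients of $x_t$ and $z_t$ have bounded $\ell^2$ norm and $\ell^1$ norm $O(\sqrt h)$. These variables therefore have uniformly exponential tails, and
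$$\epsilon_t,\ x_t,\ z_t\lesssim1,\qquad x_t-x_{t-1}=\varsigma v_t-x_{t-1}/h\lesssim h^{-1/2}.\tag{A.2}$$
For $q\ge2$ and any interval $I$ of length $N$, with $J$ running over its subintervals,
$$\Big\|\max_{J\subset I}\Big|\sum_{t\in J}y_t\Big|\Big\|_q\le C_q\sqrt N\quad\text{or}\quad C_q\sqrt{hN}.\tag{A.3}$$
The first bound holds for martingale differences with bounded $q$th moments, by the inequalities of Burkholder and Doob. The second holds for the coordinates of $x_t,z_t$ and their centred pairwise products. To see this, decompose $y_t$ into its martingale projections at lags $j\ge0$; their $L^q$ norms are bounded by a constant times the moving average coefficients at lag $j$. The same argument gives the first bound for $v_t$ and $\mathbf v_t\mathbf v_t'-E\mathbf v_t\mathbf v_t'$.

It follows that sums over end intervals, divided by the appropriate bound in (A.3), have maximum $O_p(j^{1/q})$ over any $j$ dyadic ranges of $N$. In particular, these ratios are $\lesssim1$.

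We use the dual formula $\ell_I=2\sup_\theta\sum\log(1+\theta'g_t)$ (Owen, 2001) and its usual expansion. If $V=\overline{yy'}$ has eigenvalues bounded away from zero and $\varepsilon=|\bar y|\max|y_t|$ is small, then
$$2\sup_\theta\sum\log(1+\theta'y_t)=N\bar y'V^{-1}\bar y\,\{1+O(\varepsilon)\}.\tag{A.4}$$
Indeed, on $\theta'V\theta\le9\bar y'V^{-1}\bar y$ the objective is $N[2\theta'\bar y-\{1+O(\varepsilon)\}\theta'V\theta]$. This is negative on the boundary, so concavity places the maximum inside.

Suppose that $x_t$ takes both signs on $I$. Let $\lambda_I$ be the multiplier for the mean constraint alone. Thus the numbers $\omega_t=(1+\lambda_Ix_t)^{-1}$ are positive, $\sum\omega_tx_t=0$ and $\sum\omega_t=N$. Put $\ell_I^0=-2\sum\log\omega_t$. Translating $\theta$ in the dual formula gives
$$H_I(\beta,s):=\ell_I(\beta,s)-\ell_I^0=2\sup_\theta\sum\log\{1+\theta'\omega_tg_t(\beta,s)\}\ge0.$$
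For the split into $I$ and $I'$, it follows that
$$-2\log\Lambda_k\le H_I(0,1)+H_{I'}(0,1).\tag{A.5}$$
For $0<\delta<1$, call $I$ *$\delta$-regular* if $x_t$ takes both signs, $\delta\le\omega_t\le1/\delta$ on $I$, and $\overline{x^2}\ge\delta$. Then $|\lambda_I|\le\delta^{-2}$, and the identity $\bar x=\lambda_I\overline{\omega x^2}$ gives $|\lambda_I|\le\delta^{-2}|\bar x|$.

**Lemma 1.** *For each $\varepsilon>0$ there is a $K$ such that, with probability at least $1-\varepsilon$, all end intervals with $N\ge Kh$ are $\frac12$-regular.*

*Proof.* Summing the identity in (A.2) shows that the maximum of $|x_t|$ over $\lceil h\rceil$ consecutive indices has a bounded eighth moment. Use this fact and (A.3) with $q=8$, and sum over dyadic ranges. Uniformly for $N\ge h$,
$$|\bar x|+|\overline{x^2}-1|\le O_p(1)(h/N)^{1/2}\log^{1/4}(2N/h),\qquad \max_I|x_t|\le O_p(1)(N/h)^{1/4}.$$
So for large $K$, $\overline{x^2}$ is close to one and $|\bar x|\max|x_t|$ is small. If $x_t$ had one sign, we would have $\overline{x^2}\le|\bar x|\max|x_t|$; hence both signs occur. Owen's (1990) inequality $|\lambda_I|(\overline{x^2}-|\bar x|\max|x_t|)\le|\bar x|$ now shows that $\max|\lambda_Ix_t|$ is small. ∎

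**Lemma 2.** *Fix $\delta$. The following hold uniformly over $\delta$-regular end intervals.*

*(a) $H_I(0,1)\lesssim1$, and its maximum over any deterministic range $N_0\le N\le N_0L^C$ is $O_p(\sqrt{\log L})$.*

*(b) If $H_I(\beta,s)\le Q$ with $1\le Q\le N^{2/3}$, then $|\beta|+|s-1|\lesssim\sqrt{Q/N}$.*

*(c) Put $Y_I=\Sigma^{-1/2}\sum_Iz_t\epsilon_t$. If $|\beta|+|s-1|\lesssim N^{-1/2}$ and $N\ge hL^\kappa$ with $\kappa$ large, then*
$$H_I(\beta,s)=N\big|Y_I/N-\Sigma^{1/2}\beta\big|^2+\frac{N\{\overline{\omega\zeta}-(s-1)\}^2}{\nu-\varsigma^2\mu_3^2}+\tilde O(\sqrt{h/N}).$$
*Here $\overline{\omega\zeta}\lesssim N^{-1/2}$, and the implied powers of $L$ do not depend on $\kappa$.*

*Proof.* Subtracting conditional expectations and using (A.3), the Gram matrix of $g_t(0,1)$ is
$$V_I=\begin{pmatrix}\overline{x^2}&\varsigma\bar z'&\varsigma\mu_3\\ \varsigma\bar z&\overline{zz'}&\mu_3\bar z\\ \varsigma\mu_3&\mu_3\bar z'&\nu\end{pmatrix}+\tilde O(N^{-1/2}).$$
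Let $V$ be the displayed matrix with $(\overline{x^2},\bar z,\overline{zz'})$ replaced by $(1,0,\Sigma)$. It is uniformly positive definite, and $V_I=V+\tilde O(\sqrt{h/N})$. Thus $V_I$ is uniformly positive definite when $h\le\sqrt m$.

When $h>\sqrt m$, the entries containing $\varsigma$ are negligible. The decomposition of $v_t$, summation by parts and (A.2) give $\sum x_{t-p}\mathbf v_t\lesssim\sqrt N+Nh^{-1/2}$. Hence
$$\overline{zz'}=\operatorname{diag}(\overline{x^2},E\mathbf v_t\mathbf v_t')+o_p(1).\tag{A.6}$$
Since $\mu_3^2<\nu$ and $\overline{x^2}\ge\delta$, the matrix $V_I$ is again uniformly positive definite.

Choose a smooth, compactly supported $f$ with $f(y)=1/(1+y)$ for $\delta\le1+y\le1/\delta$. Put $M_I(\lambda)=\sum f(\lambda\hat x_t)\xi_t$. For fixed $\lambda$, this sum and its derivatives are sums of martingale differences. On $|\lambda|\le\delta^{-2}$ we have $\sup|M_I|\le|M_I(0)|+\int|M_I'|$, and likewise for $M_I'$. Both suprema therefore satisfy the first bound in (A.3). Moreover,
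$$\Big|\sum\omega_t\xi_t-M_I(\lambda_I)\Big|\le C\varsigma|\bar x|\sum|\epsilon_t||\xi_t|\le O_p(1)\,h^{-1/2}\Big|\sum x_t\Big|,$$
by the maximal ergodic inequality. Thus $N^{-1/2}\sum\omega_t\xi_t$ is $\lesssim1$, and is $O_p(\log^{1/4}L)$ on the range in (a). Applying (A.4) to $\omega_tg_t(0,1)$, whose first coordinate sums to zero, proves (a).

For (b), write the optimal weights as $Nw_t=\omega_t(1+e_t)$. The mean constraint gives $\sum e_t=0$, so
$$H_I(\beta,s)=2\sum\chi(e_t),\qquad \chi(e)=e-\log(1+e)\ge\tfrac14\min(e^2,|e|).$$
Hence $\sum|e_t|\le C\sqrt{NQ}$. It follows that $w(\xi)\lesssim\sqrt{Q/N}$ and $w(zz')\ge\delta\overline{zz'}-o_p(1)$. Now use (A.1).

For (c), we have $\lambda_I\lesssim\sqrt{h/N}$, and so $M_I(\lambda_I)-M_I(0)\lesssim\sqrt h$. Since $f'(y)=-1+O(|y|)$,
$$\sum\omega_t\xi_t-M_I(\lambda_I)=-\lambda_I\varsigma\sum\epsilon_t\xi_t+\tilde O(\sqrt h).$$
The first $p$ coordinates on the right are $\lesssim\sqrt h$, because $\sum z_t\epsilon_t^2\lesssim\sqrt{hN}$. Therefore the three blocks of $\sum\omega_tg_t(\beta,s)$ are
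$$0,\qquad \Sigma^{1/2}Y_I-N\Sigma\beta+\tilde O(\sqrt h),\qquad N\{\overline{\omega\zeta}-(s-1)\}+\tilde O(1).$$
The corresponding Gram matrix is $V+\tilde O(\sqrt{h/N})$, and (A.4) completes the proof. ∎

**Lemma 3.** *Suppose that $h=O(m)$. Let $m'=\lceil mL^\kappa\rceil$ with $\kappa$ large, and put*
$$\mathcal G_n=A(T_n)\max_{m'\le k\le n-m'}(-2\log\Lambda_k)^{1/2}-D_p(T_n).$$
*Then $P(\mathcal G_n\le x)\to\exp(-e^{-x})$. Moreover, $\mathcal G_n$ differs by $o_p(1)$ from a function of $\{\epsilon_t:mL^2<t\le n-mL^2\}$.*

*Proof.* By Lemma 1, with probability tending to one all the intervals concerned are $\frac12$-regular. By Lemma 2(a) and (b), both infima defining $\Lambda_k$ may be restricted to parameters covered by Lemma 2(c). The minimizers of the approximating quadratics are also covered. The terms in $s$ are the same under both hypotheses and cancel. Thus, uniformly,
$$-2\log\Lambda_k=\frac{N(n-N)}n\Big|\frac{Y_I}N-\frac{Y_{I'}}{n-N}\Big|^2+o_p(L^{-1}),$$
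where $I$ is the shorter segment. If $N\le n/L$, the square root of this expression is $|Y_I|/\sqrt N+O_p(L^{-1/2})$. The other splits contribute $O_p(\sqrt{\log L})$ by (A.5). This is negligible, since the squared critical value is asymptotic to $2\log L$.

Cut $[1,n/L]$ into $O(L^3)$ blocks at the points $\lfloor m'(1+L^{-2})^j\rfloor$, $j\ge0$. Cut the other end of the sample symmetrically. By Skorokhod embedding, $\epsilon_1,\epsilon_2,\dots$ are increments of a Brownian motion over i.i.d. durations $\tau_t$ with mean one and all moments finite. For a block $J$, the vector $Y_J$ is then an increment of a continuous martingale, with bracket
$$\sum_{t\in J}\tau_t\,\Sigma^{-1/2}z_tz_t'\Sigma^{-1/2}=|J|\{I_p+o_p(L^{-12})\}.$$
This holds uniformly over the blocks, by (A.3), when $\kappa$ is large.

We use the standard device of completing the bracket. Within $J$, stop the martingale when the largest eigenvalue of its bracket reaches $(1+L^{-12})|J|$. Add a conditionally independent Gaussian vector that brings the bracket up to $(1+L^{-12})|J|I_p$. The exponential martingale shows that the resulting vectors are Gaussian and independent across blocks. After division by $(1+L^{-12})^{1/2}$, they differ from the $Y_J$ by $O_p(L^{-5}|J|^{1/2})$, uniformly.

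By (A.3) with $q=12$, oscillations between successive cut points are uniformly $O_p(L^{-3/4}\sqrt N)$. The same is true for Brownian motion. Hence, for independent $p$-dimensional Brownian motions $W_1,W_2$,
$$\max_{m'\le N\le n/L}\frac{|Y_I|}{\sqrt N}=\max_{i=1,2}\ \sup_{m'\le r\le n/L}\frac{|W_i(r)|}{\sqrt r}+O_p(L^{-1/2}).$$
The Darling–Erdős theorem in dimension $p$ (Horváth, 1993) states that
$$P\Big\{A(T)\sup_{1\le r\le e^T}|W_1(r)|/\sqrt r\le x+D_p(T)\Big\}\to\exp(-e^{-x})\qquad(T\to\infty).$$
Here $T=\log\{n/(Lm')\}\sim T_n/2$. With the normalization at $T_n$, each end therefore contributes the factor $\exp(-e^{-x}/2)$.

For the last assertion, truncate all moving averages at lag $mL^2/2$. The error is smaller than every power of $1/n$. Then delete from $Y_I$ the terms with $t\le2mL^2$ or $t>n-mL^2$. This changes $|Y_I|/\sqrt N$ by $O_p(L^{1-\kappa/2})$. ∎

**Lemma 4.** *(a) If $n^a\le h\le n$, the data and $U$ can be constructed together so that*
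$$x_{\lceil rh\rceil}-U(r)\lesssim h^{-1/2},\qquad0\le r\le n/h.$$

*(b) Almost surely, the integrals defining $G_u^\pm$ are finite and continuous in $u>0$. For $0<c\le K$, the laws of $\max_{[c,K]}G^-$ and $\min_{[c,K]}G^+$ have no atoms.*

*(c) For fixed $u$ there is an almost surely finite $C_U$ such that*
$$\operatorname{Leb}\{r\in[0,u]:U(r)-a_u^-\le y\}\le C_U\,y^2\log^2(2/y),\qquad0<y\le1.$$

*Proof.* By Komlós, Major and Tusnády (1976), the two-sided partial sums of $\epsilon_t$ can be coupled with a Brownian motion $W$, with error $O(\log(2+|j|))$ at index $j$, almost surely. Summation by parts gives
$$\psi(1)X_t=\sum_{j\ge0}\rho^j\{W(t-j)-W(t-j-1)\}+\tilde O(1).$$
The sum differs from $\int_{-\infty}^te^{-(t-r)/h}dW(r)=:\sqrt{h/2}\,U(t/h)$ by a centred Gaussian variable with variance $O(1/h)$. Also $\varsigma\sqrt{h/2}/\psi(1)=1+O(h^{-1/2})$. Together with the modulus of continuity of $U$, this proves (a).

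On a bounded interval, the law of $U$ is equivalent to that of $Z+\sqrt2W$, where $Z$ is an independent standard normal variable. It suffices to prove (b) and (c) for this process. Its local time $\mathsf L_u^y$ is jointly continuous, and is Hölder of order $1/4$ in $y$, uniformly for bounded $u$ (Revuz and Yor, 1999, Chapter VI). It vanishes at $y=a_u^-$. The integral defining $G_u^-$ equals $\int_0^\infty y^{-1}\mathsf L_u^{a_u^-+y}dy$, which is finite and continuous by dominated convergence. The same applies to $G_u^+$. Adding a constant to $Z$ adds that constant to $G^\pm$, so there are no atoms.

Finally, $P\{W(r)-\min_{[0,u]}W\le y\}\le y^2/\sqrt{r(u-r)}$ by the reflection principle. The expected measure in (c) is therefore $O(y^2)$. Divide by $y^2\log^2(2/y)$ and sum over dyadic $y$. ∎

Whenever $U$ appears together with the data, we use this coupling. The process $U^*(r)=U(n/h-r)$ has the same law as $U$. The next two lemmas and their proofs apply equally to the intervals $(n-N,n]$, with $U^*$ in place of $U$.

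**Lemma 5.** *Let $n^a\le h=o(n)$, $0<c\le K$ and $\varepsilon>0$. There is a $\delta>0$ such that the following holds outside an event of probability $\varepsilon+o(1)$. If every $u\in[c,K]$ is regular, then $[1,N]$ is $\delta$-regular whenever $N/h$ is within $\delta$ of $[c,K]$.*

*Proof.* Let $u$ be regular. The inequality $G_u^-<0$ says that $u^{-1}\int_0^u(1+\lambda U)^{-1}>1$ at $\lambda=1/|a_u^-|$. By Fatou's lemma this also holds at some $\lambda^+\in(0,1/|a_u^-|)$. Equivalently, $\int_0^uU/(1+\lambda^+U)<0$. In the same way, $\int_0^uU/(1+\lambda^-U)>0$ for some $\lambda^-\in(-1/a_u^+,0)$.

These inequalities, and the positivity of $\min(1+\lambda^\pm U)$ and of $\int_0^uU^2$, survive small changes of $u$ and uniformly small changes of the path. Since $\sum x_t/(1+\lambda x_t)$ decreases in $\lambda$, we get $\lambda^-<\lambda_I<\lambda^+$ for $N/h$ near $u$. Cover $[c,K]$ by finitely many such neighbourhoods. The resulting tolerances depend only on $U$, whose law does not depend on $n$. ∎

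**Lemma 6.** *Let $n^a\le h=o(n)$, fix $u>0$, and put $N=\lfloor uh\rfloor$. On the event that $u$ is condensed, with probability tending to one $Z_{H_0,N}<\infty$, and*
$$-2\log\Lambda_N\lesssim\sqrt h,\qquad -2\log\Lambda_N\gtrsim\sqrt h.$$

*Proof.* Changing the sign of the innovations if necessary, assume that $a_u^-<0<G_u^-$. All estimates are made on this event. Positive functionals of $U$ on $[0,u]$ have fixed laws, so they and their reciprocals are $\lesssim1$. Put $I=[1,N]$ and $\eta=h^{-1/6}$, and define
$$X_*=\min_IX_t,\qquad R_t=X_t-X_*,\qquad d_t=R_t/|X_*|,\qquad w_t^\circ=\frac1{N\max(d_t,h^{-1/2})}.$$

*Step 1: the background weights.* Lemma 4 gives $\#\{t:d_t\le y\}\lesssim hy^2$ for $y\ge h^{-1/2}$. Dyadic summation then gives
$$\sum_{d_t\le y}w_t^\circ\lesssim y,\qquad \sum(w_t^\circ)^2\lesssim h^{-1}.\tag{A.7}$$
Thus $w^\circ$ is within $\tilde O(\eta)$, in $\ell^1$, of the vector $\varphi(\lambda x_t)/N$, where $\varphi(y)=1/\max(1+y,\eta)$ and $\lambda=1/|\varsigma X_*|$. The Lipschitz constant of $\varphi$ is $\eta^{-2}$, and $\eta^{-2}h^{-1/2}=\eta$. By Lemma 4(a) and monotone convergence,
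$$\sum w_t^\circ=\frac{|a_u^-|}u\int_0^u\frac{dr}{U(r)-a_u^-}+o_p(1).$$
The main term is below one because $G_u^->0$.

In $N^{-1}\sum\varphi(\lambda x_t)\xi_t$, replacing $x_t$ by $\hat x_t$ costs $\tilde O(\eta)$. The resulting martingale average is $\lesssim\eta^{-2}N^{-1/2}$ uniformly for $0\le\lambda\le L$, by integrating its derivative as in Lemma 2. Consequently,
$$\varpi:=1-\sum w_t^\circ\gtrsim1,\qquad w^\circ(\xi)\lesssim\eta.$$

Let $\mathcal W$ be the set of positive probability vectors with $w(x)=0$, or equivalently $w(d)=1$. On $\mathcal W$, the quantity $-\sum\log(Nw_t)$ differs by a constant from the convex function
$$\mathcal E(w)=-\sum\log(w_t/w_t^\circ)=\sum\{Nw_td_t-1-\log(w_t/w_t^\circ)\}.\tag{A.8}$$
The set $I_0=\{t:d_t<h^{-1/2}\}$ has $\tilde O(1)$ elements. For $t\in I_0$, the summand on the right is at least $Nw_td_t-1-\log N$. For $t\notin I_0$, it equals $\chi(e_t)$, where $e_t=w_t/w_t^\circ-1$. In particular, $\mathcal E\ge-\tilde O(1)$.

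Let $q$ be a probability vector with $q(R)\lesssim1$. Solving the two linear constraints gives a member of $\mathcal W$ of the form
$$w[q]=(1-\alpha_q)w^\circ+\{\varpi+\alpha_q(1-\varpi)\}q,\qquad \alpha_q=\varpi q(d)+\tilde O(h^{-1}).$$
Put $\Theta=N\varpi/|X_*|$, which is both $\lesssim\sqrt h$ and $\gtrsim\sqrt h$. Since $\mathcal E(w[q])\le-N\log(1-\alpha_q)$,
$$\mathcal E(w[q])\le\Theta\,q(R)+\tilde O(1),\qquad w[q](\xi)=\varpi q(\xi)+\tilde O(\eta).\tag{A.9}$$
We write $w[t]$ when $q$ is the point mass at $t$.

*Step 2: feasibility and the upper bound.* The vector $(\epsilon_t,\mathbf v_t'\epsilon_t,\zeta_t)'$ has a fixed law with mean zero and nonsingular covariance. So there are finitely many points of its support whose convex hull has the origin in its interior. Take small balls around these points. After truncating $\mathbf v_t$ at lag $L^2$, indices $2L^2$ apart give independent trials. A union bound shows that, with probability tending to one, every window of length $L^5$ contains a visit to every ball.

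Use a window in $I$ containing the minimum. There $R_t\lesssim1$ and $x_{t-p}=\varsigma X_*+\tilde O(h^{-1/2})$. We obtain indices with $R_t\lesssim1$ such that the convex hull of their vectors $\xi_t$ contains a ball about the origin of radius $\gtrsim1$. Among them are indices $t_\pm$ with $\pm\zeta_{t_\pm}\gtrsim1$.

By (A.9), a convex combination of the corresponding $w[t]$ has $w(\xi)=0$ and $\mathcal E(w)\lesssim\sqrt h$. It is feasible at the true parameter. Also $H_{I'}(0,1)\lesssim1$, by Lemmas 1 and 2. Since $\mathcal E\ge-\tilde O(1)$ and $H_{I'}\ge0$ under either hypothesis, finiteness and the upper bound follow.

*Step 3: the form of the null fit.* From now on, let $(\beta,s)$ and the weights $w$ on $I$ attain $Z_{H_0,N}$ to within one. By Step 2, $\mathcal E(w)\lesssim\sqrt h$ and $H_{I'}(\beta,s)\lesssim\sqrt h$. Lemma 2(b) gives $|\beta|+|s-1|\lesssim h^{-1/4}$, and hence $w(\xi)\lesssim h^{-1/4}$.

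Let $I_1=I_0\cup\{t:e_t>1/\eta\}$. Outside $I_1$ we have $e_t^2\le4\chi(e_t)/\eta$. By (A.7) and the Cauchy–Schwarz inequality,
$$\sum_{t\notin I_1}|w_t-w_t^\circ|\lesssim h^{-1/2}(\sqrt h/\eta)^{1/2}=\eta.$$
Also $\sum_{I_1}w_t^\circ\lesssim\eta$. Let $q$ be the restriction of $w$ to $I_1$, normalized to have mass one. Then
$$\|w-w^\circ-\varpi q\|_1\lesssim\eta,\qquad q(\xi)\lesssim\eta.\tag{A.10}$$
On $I_1\setminus I_0$, the summand in (A.8) is at least $\{1-\tilde O(\eta)\}Nw_td_t$. It follows that
$$q(R)\lesssim1,\qquad \mathcal E(w)\ge\Theta\{q(R)-\tilde O(\eta)\}.\tag{A.11}$$
Since $x_{t-p}=\varsigma X_*+\varsigma R_t+\tilde O(h^{-1/2})$, the first and last coordinates of $q(\xi)$ yield
$$q(\epsilon)\lesssim\eta,\qquad q(\zeta)\lesssim\eta.\tag{A.12}$$

*Step 4: a cheaper place for the missing mass.* Minimize $q^*(R)$ over probability vectors with $q^*(\zeta)=0$. The minimum $R^*$ is attained by a vector $q^*$ supported on two indices $i,j$. The line through $(\zeta_i,R_i)$ and $(\zeta_j,R_j)$ lies below all the points $(\zeta_t,R_t)$. If its slope is $\theta$, then
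$$\Delta_t:=R_t-R^*-\theta\zeta_t\ge0,\qquad\Delta_i=\Delta_j=0.$$
The indices $t_\pm$ show that $R^*\lesssim1$ and $\theta\lesssim1$. Hence, for a large enough power $y=L^C$, we have $\Delta_t\ge1$ whenever $R_t>y$.

We claim that, simultaneously for all distinct $i,j,t$ with $R_i,R_j,R_t\le y$,
$$|1+\epsilon_i\epsilon_j|\gtrsim1,\qquad |(\zeta_j-\zeta_i)(X_t-X_i)-(\zeta_t-\zeta_i)(X_j-X_i)|\gtrsim1.\tag{A.13}$$
The second expression is invariant under permutations of the indices, so fix $i<j<t$. Condition on all the other innovations. Let $\mathcal A_{ijt}$ be the event that $|\epsilon_i|,|\epsilon_j|,|\epsilon_t|\le L^2$ and that one of the expressions (A.13) formed from these indices is at most $\varepsilon^2$.

The second expression is the modulus of a quadratic in $\epsilon_t$ with linear coefficient $\zeta_j-\zeta_i$. This coefficient exceeds $\varepsilon$ in modulus except with probability $O(\sqrt\varepsilon)$. By Remez's inequality, the quadratic is then at most $\varepsilon^2$ in modulus on a subset of $[-L^2,L^2]$ of measure $O(L^2\sqrt\varepsilon)$. The first expression is linear in $\epsilon_j$ with coefficient $\epsilon_i$ and is handled in the same way. Since the density is bounded, $\mathcal A_{ijt}$ has conditional probability $O(L^2\sqrt\varepsilon)$.

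We must sum this bound only over triples near the minimum. Let $\tilde R$ denote the heights computed with the three innovations set to zero. The moving average coefficients of $X_t$ are bounded, so $|\tilde R-R|\le y$ when these innovations are at most $L^2$ in modulus. By Step 1 there is a power $n_0$ of $L$ such that $\#\{R\le5y\}\le n_0$ with probability tending to one. The event
$$\mathcal B_{ijt}=\{\tilde R_i,\tilde R_j,\tilde R_t\le2y,\ \#\{\tilde R\le4y\}\le n_0\}$$
is determined by the other innovations. If it occurs and the three innovations are at most $L^2$ in modulus, then $i,j,t$ belong to $\{R\le3y\}$, and this set has at most $n_0$ elements. Hence $\sum P(\mathcal B_{ijt})\le2n_0^3$.

Conversely, outside an event of probability $o(1)$, every triple with heights at most $y$ satisfies $\mathcal B_{ijt}$. The probability that some such triple makes an expression in (A.13) at most $\varepsilon^2$ is therefore $O(L^2\sqrt\varepsilon\,n_0^3)+o(1)$. Taking $\varepsilon$ to be a large negative power of $L$ proves the claim.

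Return to the optimal pair $i,j$. The second expression in (A.13) equals $|\zeta_j-\zeta_i|\Delta_t$. Thus $\Delta_t\gtrsim1$ for all $t\ne i,j$. By (A.12),
$$\sum_tq_t(\epsilon_t-\epsilon_i)(\epsilon_t-\epsilon_j)=1+\epsilon_i\epsilon_j+\tilde O(\eta),$$
so $q$ puts mass $\gtrsim1$ outside $\{i,j\}$. Therefore $q(R)-R^*=\theta q(\zeta)+q(\Delta)\gtrsim1$. By (A.9) and (A.11),
$$\mathcal E(w)-\mathcal E(w[q^*])\gtrsim\sqrt h.\tag{A.14}$$

*Step 5: improving the fit under the alternative.* The vector $w[q^*]$ need not have residual variance $s$, so we move only part of the way towards it. Let $\tau=L^{-C_1}$, and for $0\le\vartheta\le1$ put
$$\tilde w=(1-\tau-\tau^{3/2})w+\tau w[q^*]+\tau^{3/2}\{\vartheta w[t_+]+(1-\vartheta)w[t_-]\}\in\mathcal W.$$
The implied powers of $L$ in the next two displays do not depend on $C_1$. We have $w_t^\circ\gtrsim1/N$, so (A.6) and (A.10) show that the smallest eigenvalue of $\tilde w(zz')$ is $\gtrsim1$. Also $\tilde w(z\epsilon)\lesssim\tau$. By (A.1) and (A.9),
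$$\mathsf s(\tilde w)-s=\tau^{3/2}\varpi\{\vartheta\zeta_{t_+}+(1-\vartheta)\zeta_{t_-}\}+\tilde O(\tau^2).$$
For large $C_1$ this has opposite signs at $\vartheta=0$ and $\vartheta=1$. Choose $\vartheta$ so that it vanishes.

Under $H_1$ we may now use $\tilde w$ on $I$, with the coefficient given by (A.1), and keep the null fit on $I'$. By convexity,
$$\mathcal E(w)-\mathcal E(\tilde w)\ge\tau\{\mathcal E(w)-\mathcal E(w[q^*])\}-\tilde O(\tau^{3/2}\sqrt h).$$
For large $C_1$, (A.14) gives $Z_{H_0,N}-Z_{H_1,N}\gtrsim\sqrt h$. ∎

**Proof of Theorem 1.** We use Theorem 3, whose proof below relies only on Lemma 4.

Suppose that all end intervals are $\delta$-regular. By (A.5) and Lemma 2(a), the splits with $\min(k,n-k)<m'$ then contribute $O_p(\sqrt{\log L})$ and can be ignored. For $c=\infty$, the theorem thus follows from Lemmas 1 and 3.

Let $0<c<\infty$. Fix $\varepsilon>0$ and take $K>c$ large enough for Lemma 1. Let $\mathcal R$ be the event that every $u\in[c,K]$ is regular for $U$, and define $\mathcal R^*$ likewise for $U^*$. On $\mathcal R\cap\mathcal R^*$, Lemmas 1 and 5 show that all end intervals are $\delta$-regular, outside an event of probability $3\varepsilon+o(1)$.

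If $\mathcal R$ fails, Lemma 4(b) shows that almost surely $G_{u_0}^->0$ or $G_{u_0}^+<0$ for some $u_0\in[c,K]$. Consider the first case. By Theorem 3, $G^-$ is eventually negative, so it has a first zero $u_1>u_0$. Since $a_{u_1}^-<G_{u_1}^-=0$, every $u$ slightly below $u_1$ is condensed. The second case is symmetric.

Hence some rational $u>c$ is condensed, and finitely many rationals account for all but $\varepsilon$ of the probability. Lemma 6 then supplies a split with $Z_{H_0,k}<\infty$ and $-2\log\Lambda_k\gtrsim\sqrt h$. The same holds if $\mathcal R^*$ fails. Under either convention for infinite values, the probability in the theorem is therefore
$$P(\mathcal R\cap\mathcal R^*\cap\{\mathcal G_n\le x\})+O(\varepsilon)+o(1).$$

By Lemmas 3 and 4(a), and truncation at lag $mL^2/2$, the three objects $U|_{[0,K]}$, $\mathcal G_n$ and $U^*|_{[0,K]}$ are within $o_p(1)$ of functions of disjoint sets of innovations. They converge jointly to independent limits. The laws of the two paths do not depend on $n$, so the indicators of $\mathcal R$ and $\mathcal R^*$ can be approximated in $L^1$, uniformly in $n$, by bounded continuous functions. The last probability thus tends to $P(\mathcal R)^2\exp(-e^{-x})$. Let $K\to\infty$ and $\varepsilon\to0$.

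Let $c=0$. If $h=o(n)$, the condensation argument shows that the upper limit of the probability is at most $F(c')$ for every $c'>0$, under either convention. So the limit is zero. For arbitrary $h$ with $m/h\to0$, the variable $x_0$ is asymptotically standard normal, and $\max_{1\le t\le m}|x_t-x_0|=O_p(\sqrt{m/h})$. Thus $X_1,\dots,X_m$ have one sign, and $Z_{H_0,m}=\infty$, with probability tending to one. ∎

**Proof of Theorem 2.** The statement does not involve $m$, so take $m=\lfloor n^{a/2}\rfloor$. Almost surely one of the three cases occurs. In the regular case, (A.5) and Lemmas 1, 2 and 5 give $-2\log\Lambda_k=O_p(\sqrt{\log L})$. The condensed case is Lemma 6. In the infeasible case, Lemma 4(a) shows that $X_1,\dots,X_k$ have one sign with probability tending to one. ∎

**Proof of Theorem 3.** Monotonicity is clear. By Lemma 4(b), the set of regular points is open and $P(G_c^\pm=0)=0$. These facts give left and right continuity on $(0,\infty)$. If $c$ is regular, $U$ has a zero in $[0,c]$. The representation $U(r)=e^{-r}W(e^{2r})$ and the arcsine law show that this has probability $\frac2\pi\arccos e^{-c}$. This proves the bound, and continuity at zero.

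It remains to find the tail. When $a_u^-<0$, elementary algebra gives
$$G_u^-\ge0\iff\int_0^uU\ge\int_0^u\frac{U^2}{U-a_u^-}.\tag{A.15}$$

*Upper bound.* Fix $\varepsilon>0$. Choose $b>0$ and a Lipschitz function $\phi$ with $0\le\phi(y)\le y^21\{|y|\le b\}$ and $E\phi(U(0))>1-\varepsilon$. Put $S_j=\int_0^jU$ and $M_j=\max_{[0,j+1]}|U|$. If some $u\in[j,j+1]$ is not regular, then
$$(|S_j|+M_j)(M_j+b)\ge\int_0^j\phi(U).$$
This follows from (A.15) or its mirror image when $U$ takes both signs on $[0,u]$, and is immediate otherwise.

The covariance operator of $U$ has norm at most 2. By Gaussian concentration, the right side is at least $(1-\varepsilon)j$ outside an event of probability $e^{-c_0j}$. Also $|S_j|\le j$ and $M_j\le j^{1/3}$ outside an event of probability $e^{-c_0j^{2/3}}$, for large $j$.

Let $\tilde M_j$ be the maximum of $|U(r)-E\{U(r)\mid S_j\}|$ on $[0,j+1]$. It is independent of $S_j$, and $|M_j-\tilde M_j|\le2|S_j|/j$. Outside the exceptional events, we get $|S_j|(\tilde M_j+b+2)\ge(1-2\varepsilon)j$. Hence
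$$\Xi_j:=\frac{S_j^2}{4j}+\frac{(\tilde M_j+b+2)^2}2\ge(1-2\varepsilon)\sqrt{j/2}.$$
We have $\operatorname{Var}S_j\le2j$, and the process defining $\tilde M_j$ has variance at most one. Independence and Borell's inequality on each unit interval give $Ee^{(1-\varepsilon)\Xi_j}\le C_\varepsilon j$. Apply Markov's inequality and sum over $j\ge\lfloor c\rfloor$. For large $c$ this gives $1-F(c)\le\exp\{-(1-4\varepsilon)\sqrt{c/2}\}$.

*Lower bound.* Put $M=(c/2)^{1/4}$ and $f(r)=(1+\varepsilon)/M-Me^{-(r-\varepsilon)_+}$. The Cameron–Martin norm of $f$ on $[0,c]$ satisfies
$$\|f\|^2=f(0)^2+\frac12\int_0^c(f'+f)^2\le2(1+\varepsilon)^2\sqrt{c/2}.$$
Let $Y=U+f$ and $a=\min_{[0,c]}Y$. As $c\to\infty$, we have $a\le-M+O_p(1)$ and $\int_0^cY=\{1+\varepsilon+o_p(1)\}c/M$.

On $[\log c,c]$ we have $\max|Y|=O_p(\sqrt{\log c})$. By ergodicity, this interval contributes at most $\{1+o_p(1)\}c/M$ to $\int Y^2/(Y-a)$.

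On $[0,\log c]$ we have $Y^2=O_p(M^2)$ and
$$Y(r)-a\ge U(r)-a_\varepsilon^-+M(1-e^{-(r-\varepsilon)_+}).$$
The reciprocal of the right side has integral $O_p(1)$ over $[0,\varepsilon]$, by Lemma 4(b). It is uniformly $O_p(1)$ on $[\varepsilon,\log c]$, because $U(\varepsilon)>a_\varepsilon^-$ almost surely. This interval therefore contributes $O_p(M^2\log c)=o_p(c/M)$.

So $Y$ satisfies the inequality in (A.15) at $u=c$ with probability tending to one. The Cameron–Martin formula gives
$$1-F(c)\ge P(G_c^-\ge0)\ge\tfrac12\exp(-\tfrac12\|f\|^2-C\|f\|).$$
Letting $\varepsilon\to0$ in both bounds completes the proof. ∎

**Proof of Theorem 4.** Without the first coordinate, take $\omega_t=1$ and $\ell_I^0=0$. Lemma 2 then holds, by the same proof, for all end intervals with $\overline{x^2}\ge\delta$; in part (c), $\nu$ replaces $\nu-\varsigma^2\mu_3^2$. Inequality (A.5) and Lemma 3 are unchanged.

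The minimum of $\overline{x^2}$ over all end intervals is bounded away from zero in probability. For $N\ge Kh$ this follows from Lemma 1, and for $m\le N\le Kh$ it follows from Lemma 4(a). The splits with $\min(k,n-k)<m'$ are therefore negligible, and Lemma 3 gives the limit. ∎
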